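# CERTIFYING HIDDEN-STATE MODELS FROM UNLABELED SEARCHES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A planner for hard-budget search can bracket its optimal success under a model with $K$ hidden states. We ask whether ordinary searches can certify that model when no state is ever labeled and the true number of states is unrestricted. For stationary completions and diagnostics, they can. Every $K$-state model has polynomially many test searches, each within the deployment budget, whose largest prediction error bounds the error of every adaptive policy up to a polynomial factor. No separation or identifiability condition is needed. This gives an environment-level bracket at the sampling rate $\epsilon^{-2}$. It also gives a learner that is not told $K$, is valid in every stationary environment, and uses polynomially many searches when $K$ states suffice. In particular, episodic latent bandits are learnable from polynomially many episodes; the earlier bound was exponential in the smaller of $K$ and the horizon. The tests compose through $r$ refreshes with an exponent linear in $r$, which is unavoidable. Lowering the calibration budget by one unit can make certification impossible. All bounds count searches, not computation.

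## 1 INTRODUCTION

A solver that has failed twice from the same fragment may have been unlucky, or the fragment may be useless. A hidden-state model says how to weigh these explanations. If it omits a persistent cause of failure, it can predict single attempts perfectly and still misjudge a long search.

Anonymous (2026) develops planning brackets for such models and transfers them to the true environment by sampling labeled rows. The transfer assumes that the declared states are sufficient, that each can be queried, and that the prior and the other kernels are known. That paper also shows that sampled rows cannot vouch for omitted states. Our question concerns a different source of data: **can a model be certified by running ordinary searches on fresh, unlabeled tasks?** Each search must respect the deployment budget and ends at its first success. The environment may have any number of hidden states.

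A small example suggests why this might work. Suppose the model says that a completion is rejected with probability $1/2$ on every task. In truth, the rejection probability is some random $\theta$. If $F_j$ is the probability of $j$ consecutive rejections, then

$$F_2-F_1+\tfrac14=\mathbb E\big(\theta-\tfrac12\big)^2.$$

Two experiments therefore control the mean square distance of the tasks from the model. Omitted states cannot cancel inside a square.

Three difficulties arise in general. A policy with diagnostics has exponentially many histories. Nearby model states can make the usual moment arguments exponentially unstable. Finally, measuring a square means running an experiment twice on one task, which may exceed the budget. We handle the first two with a bounded basis of policies at each cost. We handle the third by splitting each policy where it crosses half the budget.

The result is one linear inequality, Theorem 1. From it and its approximate form we derive a certificate for a supplied model, a learner that needs no model, and a composition rule for refreshes.

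## 2 Search interface and a polynomial test suite

**Actions, types, and environments.** We first fix one bank in the interface of Anonymous (2026); Section 5 adds refreshes. Each action $a$ has a positive integer cost $c_a$. It either succeeds, ending the search, or returns one of its *letters*. A completion has one letter, rejection. A diagnostic never succeeds and has one letter per result. Different actions have different letters. Let $D\ge1$ be the total number of letters, and let $c_o$ be the cost of the action that owns letter $o$.

A *type* $\theta$ specifies the probability $\theta_o$ of every letter. An *environment* is any probability measure $\mu$ on the compact set $\Theta$ of types. A *search* draws a fresh hidden $\theta\sim\mu$ and runs a policy costing at most the integer budget $B$ on every path. Outcomes are independent given $\theta$. A *$K$-state model* is an environment $\nu$ supported on at most $K$ types. Write $V_\mu(\pi)$ for the success probability of policy $\pi$, $V_\mu^*$ for its maximum, and $\mu g=\int g\,d\mu$.

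**Probes.** A *probe* is a deterministic policy with a score in $\{-1,0,1\}$ at each leaf where it stops unsuccessfully. Success scores zero. We identify a probe with its expected score

$$g(\theta)=\sum_{\tau}\operatorname{score}(\tau)\,\theta^\tau,$$

where $\theta^\tau$ is the product of the letter probabilities along history $\tau$. Let $\mathcal G_t$ be the finite set of probes costing at most $t$ on every path. Each satisfies $|g|\le1$, and one search gives an unbiased estimate of $\mu g$ for $g\in\mathcal G_B$. Define

$$d_B(\mu,\nu)=\max_{g\in\mathcal G_B}|\mu g-\nu g|.$$

The failure probability of a deterministic policy is a probe. Hence $|V_\mu(\pi)-V_\nu(\pi)|\le d_B(\mu,\nu)$ for every feasible policy, including randomized ones. Throughout, put

$$n=K(D+1)(B+1),\qquad C=64K^2n^3.$$

**Theorem 1 (A polynomial test suite).** *For every set $X$ of at most $K$ types there is a suite $\mathcal S\subseteq\mathcal G_B$ of at most $n^3$ probes such that*

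$$d_B(\mu,\nu)\le C\max_{e\in\mathcal S}|\mu e-\nu e| \tag{1}$$

*for all finite nonnegative measures $\nu$ on $X$ and $\mu$ on $\Theta$.*

The suite does not depend on the model's prior. The constant does not depend on the distances between model states or on the support of $\mu$.

At each cost up to $B/2$, we choose $K$ probes that span all others on $X$ with coefficients in $[-1,1]$. Appending a letter and changing basis leaves a *residual* that vanishes on $X$. The square of a residual can be measured within budget $B$. Every probe then expands into polynomially many terms, each of which is either measured by the suite or contains two residuals. The squares bound the terms of the second kind. Appendix A gives the proof.

## 3 The relationship to moment problems and latent bandits

**Why linear algebra is not enough.** With $m$ unit-cost completions, the span of $\mathcal G_B$ has dimension $\binom{m+B}{B}$. No suite of polynomial size determines an arbitrary linear functional on that space. Theorem 1 uses both the small support of $\nu$ and the nonnegativity of $\mu$.

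**What is borrowed, and what is added.** Locating a measure through squares that vanish on a finite set is the idea behind flat extension theorems (Curto & Fialkow, 1996). Laurent & Mourrain (2009) give a version with sparse monomial bases, and our expansion follows the same pattern of multiplying and reducing. Those theorems concern exact moments. In one dimension, Wu & Yang (2020) compare a $K$-atom measure with an arbitrary one: error $\delta$ in $2K$ moments gives Wasserstein error $O(K\delta^{1/(2K)})$. We measure error through affordable policies instead. This permits a bound linear in $\delta$ with a polynomial constant, even when the budget is too short to identify the states.

The bounded bases are barycentric spanners (Awerbuch & Kleinberg, 2008). Kakade et al. (2023) and Liu & Moitra (2025) use such bases to learn sequence models from conditional queries. Our searches cannot condition on a chosen history.

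**The closest learning result.** A bank of unit-cost diagnostics with numerical results is an episodic latent bandit. For $A$ arms, $K$ contexts, and horizon $B$, Kwon et al. (2022) learn a near-optimal policy from $\operatorname{poly}(A)+\operatorname{poly}(K,B)^{\min(K,B)}$ episodes, suppressing accuracy. This is the best published bound we know for that problem without separation assumptions.

Table 1: Information regimes. The last column describes the dependence on the number of states.

| Result | Access | Assumption on the true states | Acquisition cost |
|---|---|---|---|
| Anonymous (2026), Theorem 6 | Labeled rows | Declared support is correct | Polynomial |
| Liu & Moitra (2025) | Conditional queries | Rank at most $K$ | Polynomial |
| Kwon et al. (2022) | Unlabeled episodes | At most $K$ states | Exponential in $\min(K,B)$ |
| Theorems 2–3 | Unlabeled searches | None for validity | Polynomial |

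## 4 When unlabeled searches give an environment certificate

**A supplied model can be checked.** Estimating the right side of (1) gives a confidence radius for all policies at once.

**Theorem 2 (Certificate for a supplied model).** *Let $\nu$ be a $K$-state model and $\epsilon,\beta\in(0,1)$. From $O(K^4n^9\epsilon^{-2}\log(2n/\beta))$ searches, with policies fixed in advance, one can compute a radius $\widehat E$ with the following property. In every environment $\mu$, with probability at least $1-\beta$,*

$$d_B(\mu,\nu)\le\widehat E\le C\,d_B(\mu,\nu)+\epsilon/2. \tag{2}$$

*On this event, every model bracket $L\le V_\nu(\pi_L)\le V_\nu^*\le U$ gives*

$$L-\widehat E\le V_\mu(\pi_L)\le V_\mu^*\le U+\widehat E. \tag{3}$$

An omitted variable that affects a policy's value widens the interval without invalidating it. The rate $\epsilon^{-2}$ is already necessary for estimating one completion probability.

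**The model can also be acquired.** Because Theorem 2 is valid under misspecification, it can serve as the stopping rule of a learner that tries larger and larger models.

**Theorem 3 (Certificate without a supplied model).** *There is a procedure, given only the actions, letters, costs, $B$, and $\epsilon,\beta\in(0,1)$, with the following guarantee. In every environment $\mu$, with probability at least $1-\beta$, it returns a finite model $\nu$ with $d_B(\mu,\nu)\le\epsilon$. If $\mu$ is at $d_B$-distance zero from a $K$-state model, then on the same event $\nu$ has fewer than $2K$ states and the number of searches is at most*

$$n^{O(1)}\,\epsilon^{-2}\log^2\!\big(2/(\epsilon\beta)\big).$$

The learner keeps a finite set of candidate models and builds a suite for their average. That average can have very many states. If its short probes have approximate rank at most $K$, an approximate form of (1) applies. Otherwise, a small Gram matrix distinguishes it from every $K$-state model. In both cases, sampling the suite either halves the diameter of the candidate set or removes an inverse-polynomial fraction of it. This adapts the method of halving with short certificates from query learning (Hegedűs, 1995; Hellerstein et al., 1996).

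**Corollary 4 (Episodic latent bandits).** *Consider $K$ latent contexts, $A$ arms, $Z$ possible rewards in $[0,1]$, and horizon $B$. A fresh context is drawn for every episode. With probability at least $1-\beta$, a policy whose expected average reward is within $\epsilon$ of the best history-dependent policy can be learned from $\operatorname{poly}(K,A,Z,B)\,\epsilon^{-2}\log^2(2/(\epsilon\beta))$ episodes, without knowing $K$.*

Appendix B proves these three statements.

## 5 Refreshes and the limits of unlabeled access

**Composition.** A refresh $h$ has positive integer cost $c_h$. It either succeeds or returns an outcome $z$, moves to a known bank $x_{h,z}$, and changes the hidden state through a nonsuccess kernel $T_{h,z}$. The true system may have any hidden-state space, and its refresh kernels need not be the model's. Probes may now contain refreshes. We evaluate $\mu g$ with the true kernels and $\nu g$ with the model's.

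**Theorem 5 (Suites compose through refreshes).** *Suppose each bank has at most $D$ letters, at most $H\ge1$ pairs $(h,z)$, and at most $K$ model states. For budget $B$ and refresh quota $r$, there is a list $\mathcal S_r$ of at most $(4Hn^4)^{r+1}$ feasible probes such that, for every true system and every feasible probe $g$,*

$$|\mu g-\nu g|\le C^{r+1}\sum_{e\in\mathcal S_r}|\mu e-\nu e|. \tag{4}$$

*Consequently, Theorem 2 holds with $(4Hn^4C)^{r+1}$ in place of $C$, using $(Hn)^{O(r+1)}\epsilon^{-2}\log(2/\beta)$ searches.*

Inequality (1) holds for unnormalized measures, so it applies to the mass leaving a phase along each history. Its linearity lets us sum over those histories without paying for their number. Appendix C gives the induction.

**What cannot be improved.** Call a procedure *sound* if its interval contains the optimal success probability with probability at least $0.9$ in every true system. It *resolves* a model if, when that model is true, its interval has width below $1/2$ with probability at least $0.9$.

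**Theorem 6 (Three obstructions).**

*(a) For every even $p\ge2$, there is a stationary model with $K=2^{p+1}$, $D=2p+2$, and $B=3p/2$ that no sound procedure resolves with fewer than $0.7\binom p{p/2}=\Omega(K/\sqrt{\log K})$ searches.*

*(b) If calibration searches have budget $B-1$, no sound procedure resolves that model with any number of searches.*

*(c) For all $H,r\ge1$, there is a one-state model with $H$ refresh actions, quota $r$, $D=1$, and $B=r+1$ that no sound procedure resolves with fewer than $0.7H^r$ searches.*

Thus polynomial dependence on $K$ is necessary, the calibration budget $B$ is exactly the right threshold, and the exponent in Theorem 5 has the right order. Part (a) hides a parity. Part (c) is the combination lock of Moore (1956). Appendix D gives both constructions.

## 6 SCOPE, RELATED WORK, AND CONCLUSION

Conformance testing asks whether a black-box automaton matches a specification. Complete test suites grow exponentially with the number of extra states the black box may have (Vasilevskii, 1973; Chow, 1978). Theorem 1 removes that dependence within a stationary bank, while Theorem 6(c) shows that the classical obstruction returns with refreshes. Describing hidden state through a few tests is also the idea of predictive state representations (Littman et al., 2001). Polynomial sample bounds for weakly revealing partially observable models depend on a singular value of the observation matrix (Liu et al., 2022). Ours have no such parameter.

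**What is still assumed.** Calibration tasks must be independent draws from the deployment distribution. Outcomes within a phase must be independent given some hidden state, although that state need not be described. The certificate is an average over tasks. Unlike labeled row intervals, it does not transfer to an arbitrary new prior. It is therefore consistent with the impossibility of uniform statewise bounds noted by Anonymous (2026).

The polynomial degrees are large and not optimized. Our constructions use finite exhaustive optimization, and we claim no efficient implementation or empirical gain. Theorem 3 concerns one stationary bank. With refreshes, we prove certification of a supplied model only.

**Conclusion.** The adequacy of a small stationary model can be measured with the same searches it is used to plan. Labels, a correct support, and a bound on the true number of states are all unnecessary for a valid bracket.

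## AI USE STATEMENT

This paper and its proofs were produced by an AI system. The proofs have not been machine-checked.

## A THE TEST SUITE: COMPLETE PROOF

### A.1 Three elementary facts

Let $\mathcal C_t$ be the convex hull of $\mathcal G_t$. It is symmetric, contains zero, and consists of functions bounded by one. Write $c(\tau)$ for the cost of a history and $\|f\|_\nu^2=\nu(f^2)$.

**Products.** We have

$$\mathcal G_s\cdot\mathcal G_t\subseteq\mathcal G_{s+t}. \tag{5}$$

Run one probe and then the other on the same task, and multiply their scores. Conditional independence gives the product of the expectations. A success makes the product zero, so no action is needed after it. Also, $\theta_o\in\mathcal G_{c_o}$.

**Histories of equal cost.** Let $Z$ be a set of nodes of one policy tree, all of cost exactly $t$. Costs are positive, so no node of $Z$ extends another. Every signed sum $\sum_{\tau\in Z}\pm\theta^\tau$ belongs to $\mathcal G_t$: truncate the policy before it exceeds cost $t$, and score zero outside $Z$. Suppose $\varphi$ is linear and $|\varphi|\le1$ on $\mathcal G_t$. Choosing the signs of $\varphi(\theta^\tau)$ gives

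$$\sum_{\tau\in Z}|\varphi(\theta^\tau)|\le1. \tag{6}$$

**Spanners.** Every finite set of vectors contains a basis of its span in which all its members have coordinates in $[-1,1]$ (Awerbuch & Kleinberg, 2008). To see this, choose a basis of largest absolute determinant and apply Cramer's rule.

### A.2 Dictionaries, atoms, and residuals

A *dictionary of accuracy $\rho$ for $\nu$* consists, for each integer $0\le t\le B/2$, of probes $b_{t,1},\dots,b_{t,K}\in\mathcal G_t$ and linear functionals $\lambda_{t,1},\dots,\lambda_{t,K}$ on the span of $\mathcal G_t$. With $\Pi_tg=\sum_i\lambda_{t,i}(g)b_{t,i}$, we require

$$|\lambda_{t,i}(g)|\le1,\qquad\|g-\Pi_tg\|_\nu\le\rho\qquad(g\in\mathcal G_t).$$

Shorter lists are padded with zeros. At cost zero we always take $b_{0,1}=1$ and $\Pi_01=1$.

The *atoms* are the probes $b_{t,i}$, assigned cost $t$, and the probes $b_{t,i}\theta_o$, assigned cost $t+c_o$. Atoms with different indices are treated as distinct. There are at most $n$ of them. An atom is *short* if its assigned cost is at most $B/2$, and *long* otherwise.

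The dictionary's *suite* consists of all products of three atoms whose assigned costs sum to at most $B$. It has at most $n^3$ members and lies in $\mathcal G_B$ by (5). Since $1$ is an atom of cost zero, it also contains the affordable products of fewer atoms.

For $t+c_o\le B/2$, define the linear map

$$R_{t,o}(g)=\theta_o\,\Pi_tg-\Pi_{t+c_o}(\theta_og).$$

For $g\in\mathcal G_t$, this function has two properties.

- **(R1)** It is a combination of at most $2K$ atoms of cost $t+c_o$, with coefficients in $[-1,1]$.
- **(R2)** Its $\nu$-norm is at most $2\rho$, because it equals $\theta_o(\Pi_tg-g)+\big(\theta_og-\Pi_{t+c_o}(\theta_og)\big)$.

The set $\{R_{t,o}(g):g\in\mathcal G_t\}$ spans a space of dimension at most $2K$. Choose a spanner $(R_{t,o,j})_j$ from it. Then

$$R_{t,o}(g)=\sum_j\kappa_{t,o,j}(g)\,R_{t,o,j},$$

where each $\kappa_{t,o,j}$ is linear and bounded by one on $\mathcal G_t$. Call the $R_{t,o,j}$ *residuals* and assign them cost $t+c_o$. They satisfy (R1) and (R2). Their total number is at most $2K\cdot D\cdot B/2\le n$.

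### A.3 Dividing a probe

**Lemma 7 (Division).** *Let $T\le B$ and $g\in\mathcal C_T$. As functions on all of $\Theta$,*

$$g=\sum_FF\,h_F,$$

*where $F$ ranges over the atoms and residuals of assigned cost $c(F)\le T$, and $h_F\in\mathcal C_{T-c(F)}$. If $F$ is a short atom, then $h_F$ is constant.*

*Proof.* By convexity, assume $g\in\mathcal G_T$ and fix its policy tree. The subtree at node $\tau$ defines a probe $g_\tau\in\mathcal G_{T-c(\tau)}$. For a node with $t=c(\tau)\le B/2$, put

$$W_\tau=(\Pi_t\theta^\tau)\,g_\tau.$$

At the root, $W_\tau=g$. If $\tau$ plays action $a$, then $g_\tau=\sum_o\theta_og_{\tau o}$, summed over the letters of $a$. There are three cases.

1. If $\tau$ is a leaf, then $g_\tau$ is constant and
$$W_\tau=\sum_ib_{t,i}\,\lambda_{t,i}(\theta^\tau)\,g_\tau.$$
2. If $\tau$ plays $a$ and $t+c_a>B/2$, then
$$W_\tau=\sum_o\sum_i(b_{t,i}\theta_o)\,\lambda_{t,i}(\theta^\tau)\,g_{\tau o}.$$
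All atoms in this sum are long.
3. If $\tau$ plays $a$ and $t+c_a\le B/2$, the definition of $R_{t,o}$ gives
$$W_\tau=\sum_oW_{\tau o}+\sum_o\sum_jR_{t,o,j}\,\kappa_{t,o,j}(\theta^\tau)\,g_{\tau o}.$$

Expand from the root and collect the coefficient of each $F$. It has the form $\sum_{\tau\in Z}\varphi(\theta^\tau)g'_\tau$. Here all nodes of $Z$ have the same cost $t$, the functional $\varphi$ is bounded by one on $\mathcal G_t$, and $g'_\tau\in\mathcal G_{T-c(F)}$. By (6), this coefficient lies in $\mathcal C_{T-c(F)}$. Short atoms arise only in case 1, where each $g'_\tau$ is constant. $\square$

### A.4 The suite inequality

**Proposition 8 (Approximate suites).** *Let $\mu,\nu$ be finite nonnegative measures. Suppose $\nu$ has a dictionary of accuracy $\rho$, and $|\mu e-\nu e|\le\delta$ on its suite. Then $d_B(\mu,\nu)\le C(\delta+\rho^2)$.*

*Proof.* Fix $g\in\mathcal G_B$ and apply Lemma 7 repeatedly. Each resulting term has the form

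$$F_1\cdots F_j\,h,\qquad h\in\mathcal C_{B-c(F_1)-\dots-c(F_j)}.$$

Call a term *finished* if its last factor $F_j$ is a short atom or if two of its factors are residuals. In an unfinished term, expand $h$ again.

The assigned costs in a term sum to at most $B$, so it contains at most one long atom. An unfinished term therefore has at most two factors: one long atom and one residual. After three rounds of expansion, all terms are finished. There are at most $(2n)^3$ terms, each with at most three factors besides $h$.

First consider a finished term with at most one residual. Its last factor is a short atom, so $h$ is a constant in $[-1,1]$. By (R1), the term is a combination of at most $2K$ suite probes with coefficients in $[-1,1]$. Its integrals under $\mu$ and $\nu$ differ by at most $2K\delta$.

Now consider a term with residuals $R$ and $R'$. Its other factors are bounded by one, so its absolute value is at most $(R^2+R'^2)/2$ everywhere on $\Theta$. Each residual costs at most $B/2$. By (R1), $R^2$ is therefore a combination of at most $4K^2$ suite probes with coefficients in $[-1,1]$. With (R2), this gives

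$$\nu(R^2)\le4\rho^2,\qquad\mu(R^2)\le4\rho^2+4K^2\delta.$$

The same holds for $R'$. Both measures are nonnegative, so the two integrals of the term differ by at most $8\rho^2+4K^2\delta$.

Summing over terms gives

$$|\mu g-\nu g|\le8n^3(8\rho^2+4K^2\delta)\le C(\delta+\rho^2).\qquad\square$$

*Proof of Theorem 1.* For each $1\le t\le B/2$, restrict $\mathcal G_t$ to $X$. The restrictions span a space of dimension at most $K$. Choose a spanner, let $b_{t,i}$ be probes representing it, and let $\lambda_{t,i}(g)$ be the coordinates of $g|_X$. Then $g=\Pi_tg$ on $X$. This is a dictionary of accuracy zero for every $\nu$ on $X$. Apply Proposition 8. $\square$

### A.5 Diagnostic quotas

Theorem 1 covers all policies of cost at most $B$, including those that obey a diagnostic quota $k$. If calibration must obey the quota too, replace each cost by the pair (work, number of diagnostics). Call a pair short when both coordinates are at most half their limits. A term then contains at most two long atoms, so four rounds of expansion suffice. For probes obeying both limits, the same proof gives (1) with $n=K(D+1)(B+1)(k+1)$, at most $n^4$ products of four atoms, and constant $128K^2n^4$.

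## B FROM SAMPLED PROBES TO AN ENVIRONMENT BRACKET

By Hoeffding's inequality, $\lceil2\xi^{-2}\log(2/\gamma)\rceil$ fresh searches estimate one probe to within $\xi$, except with probability $\gamma$. This also holds conditionally when the probe is chosen from earlier data.

### B.1 A supplied model

*Proof of Theorem 2.* Take the suite of Theorem 1. Estimate each $\mu e$ by $\widehat e$, with $\xi=\epsilon/(4C)$ and $\gamma=\beta/n^3$. This uses the stated number of searches. Put

$$\widehat E=C\Big(\max_e|\widehat e-\nu e|+\xi\Big).$$

With probability at least $1-\beta$, all estimates are accurate. Inequality (1) then gives the left side of (2). The right side follows from $|\widehat e-\nu e|\le d_B(\mu,\nu)+\xi$. Every policy's value changes by at most $d_B(\mu,\nu)$, which gives (3). $\square$

### B.2 A suite for an arbitrary reference environment

Put $C'=16C(K+1)^2$.

**Lemma 9 (Separating suite).** *For every environment $\nu$ and every $\Delta>0$, there is a suite of at most $n^3$ probes in $\mathcal G_B$ with the following property. Any $K$-state model $M$ satisfying $|Me-\nu e|\le\Delta/C'$ on the suite has $d_B(M,\nu)\le\Delta/4$.*

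*Proof.* Set $\rho^2=\Delta/(8C)$ and $\delta=\Delta/C'=\rho^2/(2(K+1)^2)$. For each $1\le t\le B/2$, choose $0\le q\le K+1$ and $b_1,\dots,b_q\in\mathcal G_t$ to maximize

$$\rho^{-q}\sqrt{\det G},\qquad G_{ij}=\nu(b_ib_j).$$

The empty tuple has value one, so a maximizing tuple is linearly independent in $L^2(\nu)$. The quantity $\sqrt{\det G}$ is the volume it spans.

Suppose $q\le K$ for every $t$. Let $\lambda_{t,i}(g)$ be the coordinates of the orthogonal projection of $g$ onto the chosen span. Appending $g\in\mathcal G_t$ cannot increase the objective, so $g$ is within $\rho$ of that span. Replacing $b_i$ by $g$ multiplies the volume by at least $|\lambda_{t,i}(g)|$, so $|\lambda_{t,i}(g)|\le1$. We have a dictionary of accuracy $\rho$. For its suite, Proposition 8 gives $d_B(M,\nu)\le C(\delta+\rho^2)\le\Delta/4$.

Otherwise, $q=K+1$ for some $t$. Deleting $b_i$ cannot increase the objective, so its distance from the span of the others is at least $\rho$. This means $(G^{-1})_{ii}\le\rho^{-2}$. Taking the trace shows that the least eigenvalue of $G$ is at least $\rho^2/(K+1)$.

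In this case, use the $(K+1)^2\le n^3$ probes $b_ib_j\in\mathcal G_B$. The Gram matrix of $b_1,\dots,b_{K+1}$ under a $K$-state model is singular. If its entries were within $\delta$ of those of $G$, its least eigenvalue would be at least $\rho^2/(K+1)-(K+1)\delta>0$. Thus no $K$-state model meets the hypothesis, and the conclusion holds vacuously. $\square$

### B.3 Eliminating candidates

Fix a guess $K$, and put $\eta=\epsilon/(4C)$, $\zeta=\eta/(8C')$, and $Q=\lceil n/\zeta\rceil$. Let $\mathcal M_0$ contain all $K$-state models whose weights and letter probabilities are multiples of $1/Q$. Then $|\mathcal M_0|\le(Q+1)^n$.

Every $K$-state model is within $\zeta$ of a member of $\mathcal M_0$. Indeed, round each probability vector while keeping its total and moving each entry by at most $1/Q$. Each action's outcome law changes by at most $(D+1)/Q$ in $\ell_1$. A search has at most $B$ actions, so a probe's mean changes by at most $(B(D+1)+K)/Q\le\zeta$.

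Start with $\mathcal M=\mathcal M_0$ and repeat the following round.

1. If $\mathcal M$ is empty, report failure. Otherwise, let $\Delta$ be its $d_B$-diameter. If $\Delta\le\eta$, return any member.
2. Let $\nu$ be the average of the members of $\mathcal M$. Take the suite of Lemma 9 for $(\nu,\Delta)$, and put $\delta=\Delta/C'$.
3. Estimate every suite probe to within $\zeta$, using fresh searches.
4. Delete each $M$ for which $|Me-\widehat e|>\delta/4$ for some suite probe $e$.

**Every round makes progress.** This part does not require accurate estimates. Suppose some candidate survives the round.

If $|\widehat e-\nu e|\le3\delta/4$ for all $e$, every survivor is within $\delta$ of $\nu$ on the suite. By Lemma 9, the new diameter is at most $\Delta/2$.

Otherwise, fix $e$ with $|\widehat e-\nu e|>3\delta/4$. Survivors predict $\widehat e$ to within $\delta/4$. Every deleted candidate is within $\Delta$ of a survivor, so it predicts $\widehat e$ to within $\delta/4+\Delta$. If a fraction $f$ is deleted, averaging gives

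$$3\delta/4<\delta/4+f\Delta.$$

Hence $f>1/(2C')$.

The initial diameter is at most two. The number of rounds is therefore at most

$$J=3+\log_2(2/\eta)+2C'\log|\mathcal M_0|\le n^{O(1)}\log(2/\epsilon).$$

**A sufficient guess succeeds.** Suppose $\mu$ is at distance zero from a $K$-state model, and all estimates are accurate. Choose $M^*\in\mathcal M_0$ with $d_B(\mu,M^*)\le\zeta$. In every sampling round,

$$|M^*e-\widehat e|\le2\zeta\le\delta/4,$$

so $M^*$ survives. The returned model is within $\eta+\zeta\le\epsilon/(2C)$ of $\mu$.

### B.4 An unknown number of states

*Proof of Theorem 3.* For $j=0,1,2,\dots$, run Appendix B.3 with guess $2^j$. If it returns a model, apply Theorem 2 with fresh searches. Stop if $\widehat E\le\epsilon$. At stage $j$, allow failure probability $\beta2^{-j-2}$ for the at most $Jn^3$ elimination estimates together, and the same for the certificate. These allowances sum to $\beta$.

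Outside the failure events, any accepted model satisfies $d_B(\mu,\nu)\le\widehat E\le\epsilon$. Suppose $\mu$ is at distance zero from a $K$-state model. The first guess $2^j\ge K$, if reached, produces a model within $\epsilon/(2C)$ of $\mu$, where $C$ is that stage's constant. By (2), this model is accepted. This guess is below $2K$, and summing the sample sizes gives the stated bound.

Such a $K$ exists for every $\mu$. The vector $(\mu g)_{g\in\mathcal G_B}$ lies in the convex hull of a compact subset of a finite-dimensional space, so Carathéodory's theorem applies. $\square$

*Proof of Corollary 4.* Treat each arm as a unit-cost diagnostic, so $D=AZ$. The average reward of a deterministic policy assigns a score in $[0,1]$ to each leaf. Its expectation therefore lies in $\mathcal C_B$, and differs between two environments by at most $d_B$. Apply Theorem 3 with accuracy $\epsilon/2$, and return a policy optimal for the learned model. $\square$

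## C COMPOSITION THROUGH REFRESHES

*Proof of Theorem 5.* For each bank $x$, budget $b\le B$, and quota $r$, we construct a list $\mathcal S_r(x,b)$ of feasible probes with scores in $\{0,1\}$. Repetitions are allowed. We prove (4) for all finite nonnegative initial measures on the true states and the model states.

For $r=0$, apply Theorem 1 to the model's types at $x$. Write each suite probe as a difference of two probes with scores in $\{0,1\}$. This gives at most $2n^3$ probes and proves (4).

For $r\ge1$, let $\mathcal S_r(x,b)$ consist of $\mathcal S_0(x,b)$ and all probes

$$e'\cdot T_{h,z}e,\qquad 0\le t\le b-c_h,\quad e'\in\mathcal S_0(x,t),\quad e\in\mathcal S_{r-1}(x_{h,z},\,b-t-c_h).$$

Such a probe runs $e'$, performs refresh $h$, and runs $e$ if the outcome is $z$. It multiplies the two scores, and scores zero on other outcomes. If $N_r$ is the largest list size, then

$$N_r\le2n^3\big(1+(B+1)HN_{r-1}\big).$$

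Hence $N_r\le(4Hn^4)^{r+1}$.

Split a feasible probe $g$ at its first refresh:

$$g=g_0+\sum_{t,h,z}\ \sum_{\tau\in Z_{t,h}}\theta^\tau\,T_{h,z}g_{\tau,z}.$$

Here $g_0\in\mathcal G_b$ collects the leaves with no refresh, $Z_{t,h}$ is the set of first-phase histories of cost $t$ followed by $h$, and $g_{\tau,z}$ is the continuation. The case $r=0$ bounds the error of $g_0$.

For each $\tau$, apply the induction hypothesis to the exit measures $(\theta^\tau\mu)T_{h,z}$ and $(\theta^\tau\nu)T_{h,z}$, each formed with its own system's kernel. The error of that term is at most

$$C^r\sum_e\big|\mu(\theta^\tau T_{h,z}e)-\nu(\theta^\tau T_{h,z}e)\big|,$$

where $e$ ranges over $\mathcal S_{r-1}(x_{h,z},b-t-c_h)$.

Now fix $t,h,z,e$. Weight each initial measure by its own system's function $T_{h,z}e\ge0$, and push it forward to the types at $x$. Call the results $\mu'$ and $\nu'$. Both are nonnegative, and $\nu'$ is supported on the model's types. A signed sum over $Z_{t,h}$ is a probe in $\mathcal G_t$. Theorem 1 therefore gives

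$$\sum_{\tau\in Z_{t,h}}|\mu'\theta^\tau-\nu'\theta^\tau|\le d_t(\mu',\nu')\le C\sum_{e'\in\mathcal S_0(x,t)}\big|\mu(e'\,T_{h,z}e)-\nu(e'\,T_{h,z}e)\big|.$$

Summing over $t,h,z,e$ and adding the error of $g_0$ proves (4).

For the certificate, bound the sum in (4) by the list size times its largest term, and repeat Appendix B.1. $\square$

## D THE THREE OBSTRUCTIONS

*Proof of Theorem 6.* Each construction has a model $\nu$ with optimal success at most $1/2$ and a family of alternatives with optimal success one. We define when a search *hits* an alternative. Each search will hit at most one. A transcript that does not hit an alternative will have the same probability under that alternative as under $\nu$.

Consider a sound procedure that resolves $\nu$ using at most $T$ searches. Under $\nu$, its interval excludes one with probability at least $0.8$. Under any alternative, this has probability at most $0.1$. The two laws agree on records with no hit, so under $\nu$ each alternative is hit with probability at least $0.7$. Summing shows that $T$ is at least $0.7$ times the number of alternatives.

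**Parts (a) and (b).** A state is $(x_1,\dots,x_p,y)\in\{-1,1\}^{p+1}$. Diagnostic $i$ costs one and reveals $x_i$. There are two completions, each of cost $p$. One succeeds exactly when $y=1$, and the other exactly when $y=-1$. Budget $B=3p/2$ allows at most one completion. Under the uniform model $\nu$, optimal success is $1/2$.

For each set $S$ of $p/2$ indices, let $\mu_S$ have uniform $x$ and $y=\prod_{i\in S}x_i$. Reading $S$ and choosing the matching completion succeeds surely.

A search hits $\mu_S$ if it runs a completion and reads every bit in $S$. A search with a completion can read at most $p/2$ bits, so it hits at most one alternative. Any set of coordinates that omits $y$ or a member of $S$ is uniform under $\mu_S$. Thus transcripts without a hit have the same probability as under $\nu$. There are $\binom p{p/2}$ alternatives, which proves (a).

With budget $B-1$, no search can hit any alternative. This proves (b).

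**Part (c).** There is one bank, one completion, and $H$ refresh actions, all of unit cost. Refreshes never succeed and have a single outcome. In the one-state model, the completion never succeeds.

For each word $w\in\{1,\dots,H\}^r$, the alternative has states $0,\dots,r$ and an absorbing dead state, and starts at $0$. From state $i<r$, refresh $w_{i+1}$ leads to $i+1$. Every other refresh leads to the dead state. The completion succeeds exactly in state $r$, so optimal success is one at budget $r+1$.

A search hits this alternative if its refreshes spell $w$. It hits at most one word. Without a hit, it sees only what it would see under the model. There are $H^r$ alternatives, which proves (c). $\square$
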